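# Higher-order correlation functions of the trapped one-dimensional Riesz gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ particles on a line with repulsion $|x|^{-s}/s$, $0<|s|<1$, at fixed inverse temperature $\beta$, in a potential $NV$ with $V$ smooth and uniformly convex. We prove that the method of functional derivatives is valid at every order: the $n$-th cumulant of smooth single-particle observables equals $\beta^{1-n}N^{2-n}[C_n+o(1)]$, with $C_n$ determined by the mean-field energy. Under these assumptions this settles an exchange of limits left open by Le Doussal and Schehr. An explicit recursion shows that $C_n$ depends on the trap only through the end points of the gas and $n-2$ numbers at each end. As an application we obtain the skewness of the center of mass.

## I. Introduction

The trapped Riesz gas has the probability density $Z^{-1}e^{-\beta\mathcal H}$ on $\mathbb R^N$, with

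$$\mathcal H=\sum_{i<j}g(x_i-x_j)+N\sum_iV(x_i),\qquad g(x)=\frac{|x|^{-s}}{s}.\tag{1.1}$$

We write $p=s+1$ and assume throughout that

$$0<|s|<1,\qquad \beta>0\text{ is fixed},\qquad V\in C^\infty(\mathbb R),\quad \inf V''>0.\tag{1.2}$$

For large $N$ the gas occupies an interval $[a,b]$, and a smooth observable $F=\sum_if(x_i)$ has fluctuations of order unity.

Beenakker [1] calculated the covariance of two such observables by differentiating the mean-field density with respect to $V$. The answer depends on $V$ only through $a$ and $b$. Forrester [2] expressed it in Gegenbauer polynomials. Le Doussal and Schehr [3] carried the method to higher cumulants, for power-law $V$ and $f$, following work on Coulomb gases [4].

These calculations assume that the limit $N\to\infty$ commutes with the derivatives. Ref. [3] identifies a proof of this assumption as an outstanding problem. The predicted $n$-th cumulant is of order $N^{2-n}$, so the moments of $F$ must cancel to an arbitrarily high power of $1/N$. A central limit theorem gives no such information.

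For the log-gas ($s=0$), the higher correlators were found by Ambjørn, Jurkiewicz, and Makeenko [5], and a rigorous theory is available [6]. Bourgade, Le Doussal, and Schehr [7] recently justified the exchange for $n=3,4$ in the two-dimensional Coulomb gas at $\beta=2$. For Riesz gases there are central limit theorems in a different temperature scaling, on the circle [8] and at mesoscopic scales for small $s>0$ [9]. (The review [10] also lists a work on cumulants of Riesz gases, which we have not seen.)

Here we prove the exchange of limits for all $n$ under the assumptions (1.2), and compute the limit for general smooth $f$. The plan is to show that each derivative of the finite-$N$ free energy grows more slowly than any power of $N$. Convergence of the derivatives then follows by interpolation.

As in Ref. [6], we iterate loop equations. The small variable depends on the sign of $s$. For $s>0$ it is the relative change of the gaps from their ground state values. For $s<0$ it is the deviation of the correlation functions from a product. In both cases the estimates must hold up to the edges, because the higher cumulants originate there.

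We write $\lesssim$ and $\asymp$ for bounds with constants independent of $N$. Unless specified, $\varepsilon>0$ is arbitrarily small and $D$ is arbitrarily large.

## II. Mean-field correlation functions

Let $\omega_{ab}$ be the probability measure on $[a,b]$ with density proportional to $[(x-a)(b-x)]^{p/2-1}$. Its potential $g*\omega_{ab}$ has the constant value $e(b-a)$ on $[a,b]$ (see Eq. (2.15) of Ref. [2]), where

$$e(L)=\frac{L^{-s}}{s\gamma},\qquad \gamma=\frac{\sqrt\pi}{2^s\,\Gamma(\frac{1-s}2)\,\Gamma(1+\frac s2)}.$$

Define

$$\bar f(a,b)=\int f\,d\omega_{ab},\qquad \Phi(a,b)=e(b-a)+\bar V(a,b).$$

The function $\Phi$ is the analogue of the Mhaskar–Saff functional [11]. It is strictly convex and has a unique minimum with $a<b$. Subscripts $a,b$ on $\Phi$ and $\bar f$ denote derivatives.

Treating $a,b,V$ as independent variables, set

$$C_2(f,h)=\gamma\int_a^b(t-a)^p\,\partial_t\bar f(a,t)\,\partial_t\bar h(a,t)\,dt,\tag{2.1}$$

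$$C_{n+1}(f_1,\dots,f_n,f)=\Big(\frac{\bar f_a}{\Phi_{aa}}\partial_a+\frac{\bar f_b}{\Phi_{bb}}\partial_b-\delta_f\Big)C_n(f_1,\dots,f_n).\tag{2.2}$$

Here $\delta_f$ is the derivative along $V\mapsto V+\lambda f$ at fixed $a,b$. At the end, $(a,b)$ is set equal to the minimizer of $\Phi$.

Let $\mathcal F(V)$ be the minimum of $I(\nu)=\frac12\iint g\,d\nu\,d\nu+\int V d\nu$ over probability measures, and let $\mu$ be the minimizing measure.

**Proposition 1.** *The end points of the support of $\mu$ minimize $\Phi$. The density of $\mu$ is $[(x-a)(b-x)]^{p/2}$ times a smooth positive function on $[a,b]$. These data vary smoothly under small perturbations $V+\sum\lambda_jf_j$ with $f_j\in C_c^\infty$, and for $n\ge2$*

$$C_n(f_1,\dots,f_n)=(-1)^{n-1}\partial_{\lambda_1}\cdots\partial_{\lambda_n}\mathcal F\Big(V+\sum\lambda_jf_j\Big)\Big|_{\lambda=0}.$$

*Proof.* We have $(g*\mu)''=-c(-\Delta)^{p/2}\mu$ with $c>0$. The Gegenbauer polynomials $G_k$ of index $(p+1)/2$ satisfy [12]

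$$(-\Delta)^{p/2}\big[(1-x^2)_+^{p/2}G_k\big]=\frac{\Gamma(k+p+1)}{k!}G_k\quad\text{on }(-1,1).$$

Let $(a,b)$ minimize $\Phi$, and expand $V''$ in these polynomials, rescaled to $[a,b]$. The coefficients decay faster than any power. We obtain a measure $\mu$ of the stated form, smooth in the parameters, with $g*\mu+V=kx+\text{const}$ on $[a,b]$. The smooth factor is positive by the maximum principle, on comparison with the solution of degree zero.

Average this identity against $\omega_{a'b'}$, with $[a',b']\subset[a,b]$. If $m$ is the mass of $\mu$, the first term gives $m\,e(b'-a')+o(|a-a'|+|b-b'|)$. Hence $\bar V_b+me'=\bar V_a-me'=k/2$. Since $\nabla\Phi=0$, this forces $m=1$ and $k=0$.

Thus $\zeta=g*\mu+V-\text{const}$ is a $C^1$ function that vanishes on $[a,b]$. Outside this interval,

$$\zeta''=V''+g''*\mu\gtrsim\operatorname{dist}(\cdot,[a,b])^{-p/2}\tag{2.3}$$

near the end points, and $\zeta''>0$ everywhere. So $\zeta\ge0$. Because $g$ is positive definite on neutral measures, $I(\nu)\ge I(\mu)+\int\zeta\,d\nu$, and $\mu$ is the minimizer.

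The first derivative of $\mathcal F$ along $h$ is $\int h\,d\mu$. For the second we use Krein's method [13]. Put $q(t)=\gamma(t-a)^p\partial_t\bar h(a,t)$ and form the neutral measure

$$\sigma=q(b)\,\omega_{ab}-\int_a^bq'(t)\,\omega_{at}\,dt.$$

The mutual energy of $\omega_{at}$ and $\omega_{au}$ is $e(\max(t,u)-a)$. Therefore

$$\partial_u\int g*\sigma\,d\omega_{au}=-q(u)e'(u-a)=\partial_u\bar h(a,u).$$

The Abel transform is injective, so $g*\sigma=h+\text{const}$ on $(a,b)$. The derivative $\dot\mu$ along $f$ is neutral and satisfies $g*\dot\mu=-f+\text{const}$ there. Consequently $\int h\,d\dot\mu=-\int f\,d\sigma=-C_2(f,h)$.

Finally, partial integration in the definition of $\bar V$ gives

$$(b-a)\Phi_{ab}=\tfrac p2(\Phi_b-\Phi_a).\tag{2.4}$$

So $\Phi_{ab}=0$ at the minimum, and the end points move with velocities $-\bar f_a/\Phi_{aa}$ and $-\bar f_b/\Phi_{bb}$. The chain rule gives Eq. (2.2). ∎

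## III. Cumulants of single-particle observables

**Theorem.** *Assume (1.2). Let $n\geq2$, let $f_1,\dots,f_n$ be smooth functions of at most polynomial growth, and put $F_j=\sum_if_j(x_i)$. For every $\varepsilon>0$, the joint cumulant satisfies*

$$\kappa_n(F_1,\dots,F_n)=\frac{C_n(f_1,\dots,f_n)+O\big(N^{-1+\max(s,0)+\varepsilon}\big)}{\beta^{n-1}N^{n-2}}.\tag{3.1}$$

Equation (2.4) eliminates all mixed derivatives of $\Phi$. So $C_n$ depends on $V$ only through $a$, $b$, and the numbers $\partial_a^j\Phi$, $\partial_b^j\Phi$ with $2\le j\le n-1$. For example, Eq. (2.1) and its mirror image give

$$C_3(f_1,f_2,f_3)=\gamma(b-a)^p\left[\frac{\bar f_{1,b}\bar f_{2,b}\bar f_{3,b}}{\Phi_{bb}}-\frac{\bar f_{1,a}\bar f_{2,a}\bar f_{3,a}}{\Phi_{aa}}\right].\tag{3.2}$$

The smoothed three-point function is thus a sum of two products, one for each edge.

We turn to the proof. The conditional density of one particle, given the others, is at most $\exp[-\beta NV(x)+CN(1+|x|)]$. For $s>0$ this follows from $g\ge0$ and Jensen's inequality for the normalization. For $s<0$ it follows from Hölder continuity of $g$. Hence

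$$\mathbb P(\max_i|x_i|>R)\le e^{-cNR^2}\tag{3.3}$$

for all $R$ above a fixed constant. We may therefore take the $f_j$ compactly supported and, by polarization, all equal to $f$.

Put $\mathcal F_N(\lambda)=-(\beta N^2)^{-1}\ln Z(V+\lambda f)$, so that

$$\kappa_n(F,\dots,F)=(-\beta)^{1-n}N^{2-n}\mathcal F_N^{(n)}(0).$$

Uniformly for small $\lambda$,

$$|\mathcal F_N(\lambda)-\mathcal F(V+\lambda f)|\lesssim N^{-1+\max(s,0)}.\tag{3.4}$$

The lower bound on $Z$ is Jensen's inequality with respect to $\mu^{\otimes N}$. For $s<0$ the upper bound follows from $\mathcal H\ge N^2\mathcal F+N\sum\zeta(x_i)$. For $s>0$ it is shown in App. A 1.

The main input is the next proposition. It involves normed spaces $\mathcal P_m$ of homogeneous polynomials of degree $m$, with $\mathcal P_0=\mathbb R$, which are specified in the appendices. Let $\eta=N^{-\delta}$. We give $\lambda^jP$, with $P\in\mathcal P_m$, the *weight* $\eta^{m+2j}\|P\|$, and we add the weights of the terms in a sum. Degrees are always bounded independently of $N$, and constants may depend on them.

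**Proposition 2.** *For every sufficiently small $\delta>0$ and for $|\lambda|\le N^{-3}$, there are linear functionals $\langle\cdot\rangle_\lambda$, with $\langle1\rangle_\lambda=1$, such that:*

1. *$|\langle P\rangle_\lambda|\lesssim\eta^m\|P\|$ for $P\in\mathcal P_m$.*
2. *For $P\in\mathcal P_m$, $m\ge1$, and every $D$, there is a polynomial $P'$, which may involve $\lambda$, of weight $O(\eta^{m+1/2}\|P\|)$, with $\langle P\rangle_\lambda=\langle P'\rangle_\lambda+O(N^{-D}\|P\|)$.*
3. *For every $D$, $\mathcal F_N'(\lambda)=\langle P_0\rangle_\lambda+O(N^{-D})$ with a polynomial $P_0$ of weight $O(1)$.*

*The bounds are uniform if $V$ is replaced by $V+\lambda_0f$ with $|\lambda_0|$ below a fixed constant.*

*Proof of the Theorem.* Taylor's formula and equivalence of norms on polynomials give, for $k<K$,

$$|h^{(k)}(0)|\lesssim t^{-k}\sup_{[-t,t]}|h|+t^{K-k}\sup_{[-t,t]}|h^{(K)}|.\tag{3.5}$$

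Start from $P_0$ and apply property 2 repeatedly to all terms with $m\ge1$. Each step reduces their weight by a factor $O(\eta^{1/2})$. After finitely many steps they are negligible, by property 1. Hence

$$\mathcal F_N'(\lambda)=\sum_jQ_j\lambda^j+O(N^{-D}),\qquad |Q_j|\lesssim\eta^{-2j},$$

for $|\lambda|\le N^{-3}$, with a finite sum.

Since $|F|\lesssim N$, we also have the crude bound $|\mathcal F_N^{(k+2)}|\lesssim N^{2k+2}$. Apply Eq. (3.5) to the remainder, with $K=k+1$, $t=N^{-2k-3}$, and $D$ large. This gives $|\mathcal F_N^{(k+1)}(0)|\lesssim N^{2k\delta}$. As $\delta$ is arbitrary, every derivative of $\mathcal F_N$ is $O(N^\varepsilon)$. By the uniformity in $\lambda_0$, this holds on a fixed neighborhood of zero.

Now apply Eq. (3.5) to the difference in Eq. (3.4), with $k=n$, $t=N^{-\varepsilon/n}$, and $K$ large. Together with Proposition 1, this gives Eq. (3.1). ∎

## IV. Skewness of the center of mass

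Let $M=N^{-1}\sum x_i$ and $L=b-a$. For $f(x)=x$ we have $\bar f=(a+b)/2$. The Theorem gives, under (1.2),

$$\beta N^2\operatorname{Var}M\to\frac{\gamma L^{s+2}}{4(s+2)},$$

which is the value predicted in Ref. [1]. The third cumulant gives

$$N\sqrt\beta\,\frac{\kappa_3(M)}{(\operatorname{Var}M)^{3/2}}\to\frac{(s+2)^{3/2}}{\sqrt\gamma\,L^{2+s/2}}\Big(\frac1{\Phi_{bb}}-\frac1{\Phi_{aa}}\Big).\tag{4.1}$$

Because $\Phi_{ab}=0$, the two edge parameters are

$$\Phi_{bb}=\int\frac{x-a}{L}\,V''(x)\,d\omega_{ab},\qquad \Phi_{aa}=\int\frac{b-x}{L}\,V''(x)\,d\omega_{ab}.$$

The limit (4.1) is negative if $V''$ is strictly increasing on $[a,b]$. It vanishes in a harmonic trap, where $M$ is exactly Gaussian.

There are two further checks of Eq. (3.2). For $V=x^2/2$ and $f=x^2$ it gives $C_3/C_2=2(s+4)/(s+2)$, as scaling requires. Its formal limit $s\to-1$, for even $V$ and $f$, is $f'(b)^3/V''(b)$, the Coulomb gas result of Ref. [4].

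## V. Conclusion

For $0<|s|<1$, fixed $\beta$, and a smooth uniformly convex trap, functional differentiation gives every cumulant of smooth observables at order $N^{2-n}$. The universality of the covariance is the first member of a sequence: each further order requires at most one more number at each edge. For the harmonic trap and even monomials, this justifies the cumulant calculation of Ref. [3] in this range of $s$.

We have not treated $s\le-1$, hard walls, or traps that fail to be uniformly convex. The scaling $\beta\propto N^{-s}$ of Refs. [8,9] also lies outside the proof, because neither of our expansion variables is small there.

## Appendix A: Proof of Proposition 2 for $0<s<1$

### 1. The ground state

Here $1<p<2$. On ordered configurations $\mathcal H$ is strictly convex. Let $z_1<\dots<z_N$ be its minimizer, with gaps $y_k=z_{k+1}-z_k$. Moving one particle to a uniformly random point of $[0,1]$ shows that $|z_i|\lesssim1$. Since $\mathcal H(z)\lesssim N^2$, we also have $z_N-z_1\gtrsim1$. Define

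$$J_{ij}=p|z_i-z_j|^{-p-1},\qquad(\mathcal Lu)_i=\sum_{j\ne i}J_{ij}(u_i-u_j).$$

Force balance reads $\mathcal Lz=pNV'(z)$, and the Hessian at $z$ is $H=\mathcal L+NV''(z)$.

Let $I_i(R)=[z_i-R,z_i+R]$, let $n_i(R)$ be the number of particles in it, and put

$$c_i(R)=\sum_j(R+|z_j-z_i|)^{-p-1}.$$

Note that $c_i(1)\asymp N$.

**Lemma A1.** *There is a $\kappa\in(0,\frac12)$ such that, for $0<r\le R\lesssim1$:*

(a) *$c_i(R)\asymp n_i(R)R^{-p-1}$. Consequently $n_i(R)\lesssim(R/r)^{p+1}n_j(r)$ if $|z_i-z_j|\lesssim R$.*

(b) *Every gap with an end in $I_i(R)$ is $\gtrsim R/n_i(R)$. All gaps satisfy $N^{-1}\lesssim y_k\lesssim N^{-1/(p+1)}$.*

(c) *$c_i(R)\lesssim(r/R)^\kappa c_i(r)$.*

(d) *With sums over $z_j\in I_i(R)$, $j\ne i$,*
$$\sum J_{ij}(z_i-z_j)^2\lesssim c_i(R)R^2,\qquad\Big|\sum J_{ij}(z_i-z_j)\Big|\lesssim c_i(R)R.$$

*Proof.* Subtract the force balances of two neighbors. With $v_k\asymp1$ the mean of $V''$ over the gap,

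$$2y_k^{-p}=Nv_ky_k+\sum_{j\ne k,k+1}\big||z_j-z_k|^{-p}-|z_j-z_{k+1}|^{-p}\big|.$$

Keeping one term shows that neighboring gaps differ by at most a factor 3. Keeping all terms then gives

$$\sum_{j\ne m}|z_j-z_m|^{-p-1}\lesssim y_k^{-p-1},\qquad m=k,k+1.\tag{A1}$$

This yields the upper bound in (b).

Pairing the terms differently, the same equation becomes

$$\sum_{l\ne k}K_{kl}(y_k-y_l)+Nv_ky_k=(z_N-z_k)^{-p}+(z_{k+1}-z_1)^{-p}.\tag{A2}$$

Here $K_{kl}$ is the divided difference of $-t^{-p}$ between $|z_l-z_k|$ and $|z_{l+1}-z_{k+1}|$. It is symmetric, and $K_{kl}\asymp J_{kl}$.

Let $I$ be an interval of radius $R$ containing at least two particles, whose concentric dilate $3I$ lies in $[z_1,z_N]$. Let $\chi$ be a piecewise linear cutoff between $I$ and $2I$, and $\chi_k=\chi(z_k)$. Multiplying Eq. (A2) by $\chi_k^2y_k$ and summing gives

$$\sum_{k<l}K_{kl}(\chi_ky_k-\chi_ly_l)^2\le\sum_{k<l}K_{kl}y_ky_l(\chi_k-\chi_l)^2+CR^{1-p}\lesssim R^{1-p}.\tag{A3}$$

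In the last step we compared the sum with an integral, using comparability of neighboring gaps and $p<2$.

We draw two conclusions. First, if $I$ contains $n$ particles, then $\sum_{z_k\in I}y_k^2\gtrsim R^2/n$. So

$$\sum_{z_l\notin2I}\operatorname{dist}(z_l,I)^{-p-1}\lesssim nR^{-p-1}.\tag{A4}$$

Second, all $y_k$ with $z_k\in I$ are comparable, by a version of Moser's logarithmic estimate [14]. Let $A_r$ be the mean of $\ln y_l$ over $z_l\in I\cap I_k(r)$, with weights $y_l$. The total weight is $\gtrsim r$ for $r\le2R$. Since $yy'(\ln y-\ln y')^2\le(y-y')^2$, Eq. (A3) gives

$$|A_r-A_{r/2}|^2\lesssim(r/R)^{p-1}.$$

As $p>1$, summation over dyadic $r$ gives $|\ln y_k-A_{2R}|\lesssim1$, and $A_{2R}$ does not depend on $k$.

For (a) and (b) we may assume $R\le z_N-z_1$.

(a) Choose $I$ of radius $R/12$ with $3I\subset I_i(R)\cap[z_1,z_N]$. If $I$ contains two particles, use Eq. (A4). Otherwise a gap of length $\ge R/12$ has an end in $I_i(R)$, and Eq. (A1) applies. This bounds $c_i(R)$ from above. The lower bound is immediate. The second claim follows from $c_j(r)\ge c_j(R)\asymp c_i(R)$.

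(b) Suppose $z_k\in I_i(2R)$ is at distance $\ge R/10$ from both ends of the gas. Then the bound follows from (a) and comparability of the gaps in $I_k(R/30)$; it is trivial if that interval holds one particle.

Suppose instead that $z_k\in I_i(R)$ is within $R/10$ of $z_1$. Let $y_m$ be the smallest gap with $z_m\le z_1+R/5$. If $z_m\ge z_1+R/10$, the previous case applies. Otherwise Eq. (A2) gives $(R+y_m)^{-p}\lesssim y_mc_i(R)$, and (a) gives the bound. The other end is symmetric. Taking $R=z_N-z_1$ gives $y_k\gtrsim1/N$.

(c) Part (a) holds trivially for large radii too. Exchanging summations, it gives

$$S(r):=\sum_{m\ge0}c_i(2^mr)\lesssim c_i(r)=S(r)-S(2r).$$

Hence $S$ decays geometrically.

(d) The first bound follows from (b), since $s<1$. For the second, consider $\sum_{z_j\in I_i(R)}J_{mj}(z_m-z_j)$ as a function of $z_m\in I_i(R/2)$. By force balance it equals $pNV'(z_m)$ minus the exterior sum, so it varies by $O(c_i(R)R)$. Its average with a tent weight is also $O(c_i(R)R)$, by antisymmetry and the first bound. ∎

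Now smear each $z_i$ over an interval of length $c/N$, with $c$ small. By (b), the self-energies and the changes of the pair energies total $O(N^{1+s})$. So $\mathcal H(z)\ge N^2\mathcal F-CN^{1+s}$. Uniform convexity gives $\ln Z\le-\beta\mathcal H(z)+CN\ln N$, which completes the proof of Eq. (3.4).

### 2. A Lipschitz estimate

For a vector $v$ write $\nabla_kv=(v_{k+1}-v_k)/y_k$ and

$$T_i(R)=\frac1{n_i(R)}\sum_j|v_j|\,\big(1+|z_j-z_i|/R\big)^{-p-2}.$$

**Lemma A2.** *If $\mathcal Lv$ is constant on $I_i(R)$, with $R\lesssim1$, then the Lipschitz constant of $v$ on $I_i(R/2)$ is $\lesssim T_i(R)/R$.*

*Proof.* We use the two-point maximum principle of Ishii and Lions [15].

Among the gaps in $I_i(R)$, maximize $d_k^{p+2}|\nabla_kv|$, where $d_k$ is the distance from the gap to the boundary of $I_i(R)$. We may assume that $G=\nabla_kv>0$ and $\varrho=d_k/2>0$ at the maximum. Then $v$ has Lipschitz constant at most $16G$ on $I_k(\varrho)$.

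Put $T^*=(R/\varrho)^{p+1}T_i(R)$. By Lemma A1(a), $T_k(t\varrho)\lesssim t^{-p-1}T^*$ for $t\varrho\le2R$. It suffices to prove $G\lesssim T^*/\varrho$. This is immediate if $y_k\ge\varrho/16$, since $G\lesssim T_k(y_k)/y_k$. So let $y_k<\varrho/16$.

Fix a small $\theta>0$ and suppose that $G\varrho/T^*$ is large, depending on $\theta$. On $I'=I_k(\varrho/2)$, averaging over radius $t\varrho$ gives $|v|\lesssim t^{-p-1}T^*+tG\varrho$. Hence $|v|\le\theta G\varrho/10$ there.

Let $U$ be nondecreasing, with $U'=0$ on $I_k(\varrho/16)$, $U'=16G$ outside $I_k(\varrho/8)$, and $|U''|\lesssim G/\varrho$. Define the concave function

$$\varpi(\xi)=\frac G2\int_0^{\min(\xi,\theta\varrho)}\Big[1-\tfrac12\big(t/(\theta\varrho)\big)^\kappa\Big]dt.$$

Maximize

$$v_m-v_l-U(z_m)+U(z_l)-\varpi(z_m-z_l)$$

over $l\le m$ with $z_l,z_m\in I'$. The pair $(k,k+1)$ gives a positive value. At the maximum, therefore, $0<\xi=z_m-z_l<\theta\varrho$, and $[z_l,z_m]$ meets $I_k(\varrho/8)$.

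Put $\psi=v-U(z)-\varpi'(\xi)z$. By concavity, $(l,m)$ also maximizes $\psi_m-\psi_l$ over ordered pairs in $I'$, and

$$\psi_m-\psi_l\ge\varpi(\xi)-\xi\varpi'(\xi)\gtrsim G\xi\big(\xi/(\theta\varrho)\big)^\kappa.$$

We estimate $X=(\mathcal L\psi)_m-(\mathcal L\psi)_l$ in two ways, in terms of $E=G\xi\,c_l(\xi)(\xi/\varrho)^\kappa$.

*Lower bound.* Particle $j$ contributes $J_{mj}(\psi_m-\psi_j)+J_{lj}(\psi_j-\psi_l)$ to $X$. In $I'$, maximality gives $\psi_j\le\psi_m$ for $j\ge l$, and $\psi_j\ge\psi_l$ for $j\le m$. Since $J$ decreases with distance, the contribution is at least $\min(J_{mj},J_{lj})(\psi_m-\psi_l)$. For $j=l,m$ it is $J_{lm}(\psi_m-\psi_l)$.

Outside $I'$ the contribution is at least

$$-C\xi\,|z_j-z_k|^{-p-2}\big(|v_j|+G|z_j-z_k|\big).$$

These terms sum to at least $-CG\xi c_k(\varrho)\ge-CE$, by Lemma A1(c). Thus $X\ge(c\theta^{-\kappa}-C)E$.

*Upper bound.* The vector $v$ does not contribute to $X$. A linear function of slope $O(G)$ contributes $O(GN\xi)=O(E)$, by force balance. It remains to treat $\tilde U$, the difference of $U$ and its tangent at $z_l$. It satisfies $|\tilde U(z_l+t)|\lesssim G|t|\min(|t|/\varrho,1)$.

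Particles outside $I_l(2\xi)$ contribute at most

$$CG\xi\sum_{r\ge\xi\text{ dyadic}}c_l(r)\min(r/\varrho,1)\lesssim E.$$

For those inside, expand $\tilde U$ to first order about $z_l$ and about $z_m$. The slopes there are $0$ and $O(G\xi/\varrho)$. Lemma A1(d) bounds the contribution by $CG\xi^2c_l(\xi)/\varrho\lesssim E$.

So $X\le CE$, with $C$ independent of $\theta$. For small $\theta$ this contradicts the lower bound. ∎

### 3. The inverse Hessian

Define $\|u\|=\max(\max_i|u_i|,\max_k|\nabla_ku|)$.

**Lemma A3.** *Fix an integer $m\ge0$, and let $\|u^\circ\|\le1$ and $\|e\|\le1$. Put*

$$\sigma_{ij}=\Big(\frac{u^\circ_i-u^\circ_j}{z_i-z_j}\Big)^m,\qquad h_i=\sum_{j\neq i}J_{ij}(z_i-z_j)\sigma_{ij}+Ne_i.$$

*Then $\|H^{-1}h\|\lesssim N^\varepsilon$.*

*Proof.* We use a Campanato comparison argument. Let $u=H^{-1}h$, let $\vartheta=1-\varepsilon\geq\frac12$, and put $M=\max_{i\ne j}|u_i-u_j|/|z_i-z_j|^\vartheta$.

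Symmetry of $\sigma$ and Cauchy–Schwarz give $u\cdot Hu\lesssim N^2$, so $\sum u_i^2\lesssim N$. Averaging over $I_i(t)$ gives

$$\max_i|u_i|\le Mt^\vartheta+C_t\qquad(0<t\le1).\tag{A5}$$

Since $y_k\gtrsim1/N$, it suffices to prove $M\lesssim1$.

Let the pair $(i,j)$ attain $M$. Put $r=|z_i-z_j|$ and $R=\Lambda r$, with a large constant $\Lambda$. If $R$ exceeds a fixed constant $R_0$, Eq. (A5) with small $t$ finishes the proof. Otherwise write $I=I_i(R)$, $n=n_i(R)$, and $c=c_i(R)$. For $z_k\in I$,

$$(\mathcal Lu)_k=\sum_{z_l\in2I}J_{kl}(z_k-z_l)\sigma_{kl}+A+O(cE),\qquad E=R+(1+M)R^{\vartheta+\kappa},$$

where $A$ is a constant. Indeed, each term with $z_l\notin2I$ varies by $O(R|z_l-z_i|^{-p-1})$ across $I$, and $N\lesssim cR^\kappa$.

Let $w$ vanish outside $I$ and solve $\mathcal Lw=\mathcal Lu-A$ in $I$. Comparability of neighboring gaps provides a particle at a distance between $2R$ and $CR$ from $z_i$. By Lemma A1(a), there are $\gtrsim n$ particles within $R/2$ of it. Hence $w\cdot\mathcal Lw\gtrsim c\sum w_k^2$. Testing the equation against $w$ and using Lemma A1(d) gives $\sum w_k^2\lesssim nE^2$.

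Lemma A2 applies to $v=u-u_i-w$, with $T_i(R)\lesssim MR^\vartheta+E$. The means of $u$ over $I_i(r/16)$ and $I_j(r/16)$ differ by at least $Mr^\vartheta/2$. Therefore

$$\tfrac12Mr^\vartheta\le C\Lambda^{\vartheta-1}Mr^\vartheta+C_\Lambda E.$$

Choosing first $\Lambda$ large and then $R_0$ small gives $M\lesssim1$. ∎

### 4. Loop equations

Order the particles and put $u=x-z$. For $\|u\|\le\frac12$, Taylor's formula and Lemma A3 give

$$H^{-1}\nabla\mathcal H(z+u)=u+\sum_{k=2}^MB_k(u)+O\big(N^C\|u\|^{M+1}\big).\tag{A6}$$

Here $B_k$ is homogeneous of degree $k$, $\|B_k(u)\|\lesssim N^\varepsilon\|u\|^k$, and the exponent $C$ does not depend on $M$. Likewise $H^{-1}Nf'(z+u)$ has an expansion $\sum_{k=0}^M\tilde B_k(u)$ with the same bounds. We take $\varepsilon\le\delta/2$.

We first show that

$$\mathbb P(\|u\|>2\eta)=O(N^{-D}).\tag{A7}$$

The norm is the maximum of fewer than $4N$ linear functionals $\ell$. By Lemma A1(b), each satisfies $\ell\cdot H^{-1}\ell\le\sigma^2:=CN^{-s/(s+2)}$. Take $\delta$ so small that $\sigma^2\ln N\le\eta^3$.

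If $2\eta<\|u\|\le4\eta$, Eq. (A6) shows that some $v=H^{-1}\ell$ has $v\cdot\nabla\mathcal H\ge\eta$. Moreover $\|v\|\le\sigma^2$ and $v\cdot Hv\le\sigma^2$. Translation by $-\eta v/(2\sigma^2)$ stays in $\|u\|\le6\eta$, where the Hessian is at most $2H$. It lowers $\mathcal H$ by at least $\eta^2/(4\sigma^2)$. With $G(r)=\mathbb P(\|u\|\le r)$, it follows that

$$G(4\eta)-G(2\eta)\le\epsilon_NG(6\eta),\qquad\epsilon_N=4Ne^{-\beta\eta^2/(4\sigma^2)}.$$

Marginals of log-concave functions are log-concave [16], so $G$ is log-concave. The ratio $q=G(4\eta)/G(2\eta)$ therefore obeys $q-1\le\epsilon_Nq^2$. This excludes $q=2$, at $\beta$ and at every larger inverse temperature.

At fixed $N$, $q$ is continuous in the temperature and tends to 1 at zero temperature. Hence $q<2$, and so $q\le1+4\epsilon_N$. Log-concavity gives $G(N^2)\le q^{N^2/\eta}G(2\eta)$. Together with Eq. (3.3), this proves Eq. (A7).

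Let $\mathcal P_m$ be the homogeneous polynomials in $u$, with the supremum norm on the unit ball. Let $\chi(\|u\|)$ be a cutoff between $2\eta$ and $3\eta$. Put $\langle P\rangle_\lambda=\mathbb E_\lambda[\chi P]/\mathbb E_\lambda\chi$, where $\mathbb E_\lambda$ refers to the potential $V+\lambda f$. For $|\lambda|\le N^{-3}$ the density changes by a factor $1+O(1/N)$, so Eq. (A7) persists. Property 1 is immediate, and property 3 follows by expanding $N^{-1}\sum f(z_i+u_i)$.

For property 2, integrate by parts along the vector field $\chi H^{-1}\nabla P$ and use $u\cdot\nabla P=mP$. For large $M$,

$$m\langle P\rangle_\lambda=\Big\langle\beta^{-1}\operatorname{tr}(H^{-1}\nabla^2P)-\nabla P\cdot\Big(\sum_{k=2}^MB_k+\lambda\sum_{k=0}^M\tilde B_k\Big)\Big\rangle_\lambda+O(N^{-D}\|P\|).$$

The trace equals $\mathbb E\,\nabla^2P(Y,Y)$ for a Gaussian vector $Y$ with covariance $H^{-1}$, and $\mathbb E\|Y\|^2\lesssim\sigma^2\ln N\le\eta^3$. Relative to $P$, the trace term thus has weight $O(\eta)$. The other terms have relative weight $O(N^\varepsilon\eta)$. ∎

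## Appendix B: Proof of Proposition 2 for $-1<s<0$

### 1. The potential

Put $\alpha=-s$. We use the Dirichlet form

$$\mathcal E(v,h)=c\iint\frac{(v(x)-v(y))(h(x)-h(y))}{|x-y|^{2+\alpha}}\,dx\,dy.$$

Since the Fourier transform of $g$ is a positive multiple of $|k|^{-1-\alpha}$, we can choose $c$ so that

$$\mathcal E(\beta g*\sigma,h)=\int h\,d\sigma\tag{B1}$$

for neutral measures $\sigma$ of compact support. In particular, $|h(x)-h(y)|^2\lesssim|x-y|^\alpha\mathcal E(h,h)$.

Let $\nu=\sum\delta_{x_i}$, and define

$$\phi=\beta g*(\nu-N\mu),\qquad U=\beta g*\nu+\beta NV=\phi+\beta N\zeta+\text{const}.$$

We bound $\phi$ by resampling one particle, in the spirit of Ref. [17]. Given the others, $x_i$ has density proportional to $e^{-U_i}$, with $U_i=U-\beta g(\cdot-x_i)$. On bounded sets, $U_i-U$ is bounded and $U_i$ has Hölder constant $O(N)$. Its minimum is attained in a fixed bounded set. Hence $U(x_i)\le\min U+t$ for all $i$, except with probability $N^Ce^{-t}+e^{-N}$.

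Testing Eq. (B1) with $(\phi-\max_i\phi(x_i))_+$ shows that $\phi$ attains its maximum at a particle. Testing with $(\min_{[a,b]}\phi-\phi)_+$ shows that it attains its minimum on $[a,b]$. As $\phi\to0$ at infinity, we conclude that

$$\|\phi\|_\infty\le t,\qquad\max_i\beta N\zeta(x_i)\le t,\tag{B2}$$

outside the same exceptional event. For a smooth bump $\chi$ of radius $r$, Eq. (B1) also gives

$$\Big|\int\chi\,d(\nu-N\mu)\Big|\lesssim\|\phi\|_\infty\,r^{-\alpha}.\tag{B3}$$

Define the interval $\Omega=\{\beta N\zeta\le\ln^2N\}$, and set

$$r_0=N^{-\alpha/12},\qquad\varepsilon_0=\alpha^2/48,\qquad\delta_0=\alpha^2/50.$$

For $y\in\Omega$, let $d$ be the distance to the nearer end point, and put $m(y,r)=Nr(d+r)^{p/2}$. Define $r_*(y)$ by $m(y,r_*)r_*^\alpha=N^{2\varepsilon_0}$. Then $N^{-1}\lesssim r_*\le N^{-1/3}$. If $y\notin[a,b]$, Eq. (2.3) implies $d\ll r_*$. So Eq. (B3) gives

$$\nu([y-r,y+r])\asymp m(y,r),\qquad r_*\le r\lesssim1,\tag{B4}$$

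whenever $\|\phi\|_\infty\le N^{\varepsilon_0}$.

**Lemma B1.** *Let $\mathcal G$ be the event that $\|\phi\|_\infty\le N^{\varepsilon_0}$ and that $U-\mathbb EU$ varies by at most $N^{-\delta_0}$ between any two points of $\Omega$ at distance $\le r_0$. Then $\mathbb P(\mathcal G^c)\le e^{-N^c}$ for some $c>0$ and all large $N$.*

*Proof.* Fix two such points $y,y'$. In $U(y)$, smooth the cusp of $g$ on the scale $r_1=r_*(y)N^{-\alpha/12}$, and do the same for $y'$. When Eq. (B4) holds, the error is $O(N^{-\alpha^2/24})$. Let $X$ be the smoothed version of $U(y)-U(y')$.

Work on the event where Eq. (B4) holds and all particles lie in a fixed bounded set. For a vector $u$, the Hessian form on ordered configurations is

$$Q=p\sum_{i<j}|x_i-x_j|^{\alpha-2}(u_i-u_j)^2+N\sum_iV''(x_i)u_i^2.$$

Let $n(r)$ count the particles within distance $r$ of $y$, and let $A(r)$ be the mean of $|u_i|$ over them. For $r\ge r_*$, Cauchy–Schwarz gives

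$$|A(r)-A(2r)|\lesssim Q^{1/2}r^{1-\alpha/2}/n(r).$$

On the largest scale $A\lesssim Q^{1/2}/N$. Since $n(R)\gtrsim(R/r)n(r)$ for $R\geq r$, summation gives $n(r)A(r)\lesssim Q^{1/2}r^{1-\alpha/2}$. For $r<r_*$ we use $n(r)A(r)\le n(r_*)A(r_*)$. Thus

$$|\nabla X\cdot u|\lesssim\sum_{r\ge r_1\text{ dyadic}}r^{\alpha-1}\min(1,r_0/r)\,n(r)A(r)+(y\leftrightarrow y')\lesssim N^{-\alpha^2/24}Q^{1/2}.$$

So $Y=\nabla X\cdot(\nabla^2\mathcal H)^{-1}\nabla X$ is $O(N^{-\alpha^2/12})$, outside an event of probability $e^{-N^c}$. It is always at most $N^C$, since $Q\gtrsim N|u|^2$.

The Brascamp–Lieb inequality [16], used for Riesz gases in Ref. [8], states that $\operatorname{Var}h\le\beta^{-1}\mathbb E[\nabla h\cdot(\nabla^2\mathcal H)^{-1}\nabla h]$. Applying it to $h=|X-\mathbb EX|^{q/2}$ and iterating over dyadic $q$ gives

$$\|X-\mathbb EX\|_{L^q}\lesssim q\,\|Y\|_{L^{q/2}}^{1/2}.$$

Take $q$ to be a small power of $N$ and use Markov's inequality. A union bound over a net of polynomial size finishes the proof, because $U-\mathbb EU$ has Hölder constant $O(N)$. ∎

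### 2. Correlation functions

Let $T_\lambda$ be the increasing affine map from $[a,b]$ to the support for $V+\lambda f$. Put $\tau=(T_\lambda')^\alpha$ and $\tilde V_\lambda=(V+\lambda f)\circ T_\lambda$. We pull the gas back by $T_\lambda$ and condition all particles to lie in $\Omega$. For $|\lambda|\le N^{-3}$, Eq. (B2) shows that the excluded probability is $O(N^{-D})$.

The resulting gas has energy $\tau\sum_{i<j} g(x_i-x_j)+N\sum\tilde V_\lambda(x_i)$. Its density is within a factor $1+O(1/N)$ of that at $\lambda=0$. Let $\rho_m^\lambda$ be its $m$-particle probability densities, and put $\rho=\rho_1^0$. Introduce symbols $W(y)=1+w(y)$ through

$$\Big\langle\prod_{j=1}^mW(y_j)\Big\rangle_\lambda=\frac{\rho^\lambda_m(y_1,\dots,y_m)}{\prod_j\rho(y_j)}.$$

The points may coincide. Let $\mathcal P_m$ consist of the expressions $\int\prod_jw(y_j)\,d\pi$, where $\pi$ is a symmetric signed measure on $\Omega^m$, with the total variation norm. Property 3 follows by expanding $f\circ T_\lambda$ in

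$$\mathcal F_N'(\lambda)=\int f(T_\lambda y)\,\langle W(y)\rangle_\lambda\,\rho(y)\,dy+O(N^{-D}).$$

Averaging Eq. (B2) gives $\bar\phi:=\beta Ng*(\rho-\mu)=O(N^\varepsilon)$. So Eq. (B4) also holds for $N\rho$. Define

$$h_\lambda=\ln\rho+\beta N(\tilde V_\lambda+\tau g*\rho).$$

The density $\rho$ is the mean of the conditional density $e^{-U_1}/\int_\Omega e^{-U_1}$. Equation (B2) therefore gives $\rho\ge e^{-C\ln^2N}$. By Hölder continuity, the conditional density of any $m$ particles is at most $N^{Cm}$. Hence $\mathcal G^c$ contributes negligibly to $\rho$, and Lemma B1 gives

$$|h_0(y)-h_0(y')|\lesssim N^{-\delta_0}\quad\text{for }|y-y'|\le r_0.\tag{B5}$$

Property 1, for $\delta\le\delta_0/2$, is the next lemma.

**Lemma B2.** *Uniformly on $\Omega^m$, $|\langle\prod_{j=1}^mw(y_j)\rangle_\lambda|\lesssim N^{-m\delta_0/2}$.*

*Proof.* Let $X_j\ge0$ be a bump of radius $r_0$ about $y_j$, normalized by $\int X_j\rho=1$. Then $X_j\lesssim N^{1/8}$. For $A\subset\{1,\dots,m\}$, the definition of the marginals gives exactly

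$$\Big\langle\prod_{j\in A}W(y_j)\Big\rangle_\lambda=\mathbb E_\lambda\Big[E_A\prod_{j\in A}X_j(x_j)\Big].$$

Here the expectation refers to the conditioned gas. The factor $E_A$ is $\prod_{j\in A}\rho(x_j)/\rho(y_j)$ times the Boltzmann factor for moving each $x_j$, $j\in A$, to $y_j$.

Let $\mathcal G'$ be the event $\mathcal G$ with doubled thresholds. A configuration outside $\mathcal G'$ stays outside $\mathcal G$ when $m$ particles are moved. The contribution of these configurations is thus at most $N^{Cm}e^{Cm\ln^2N}e^{-N^c}$, and we discard it.

On $\mathcal G'$ and on the supports of the $X_j$, Eq. (B5) and Hölder continuity of $g$ give

$$E_A=\prod_{j\in A}(1+\epsilon_j)\prod_{j<l\in A}(1+\epsilon_{jl}),\qquad\epsilon_j,\epsilon_{jl}=O(N^{-\delta_0}).$$

These factors do not depend on $A$. They depend only on the indicated particles and on the unordered configuration. Expand the product, and let $\Delta_B$ collect the terms whose indices fill exactly the set $B$. Then $|\Delta_B|\lesssim N^{-\delta_0|B|/2}$. The alternating sum over $A$ that defines $\langle\prod w(y_j)\rangle_\lambda$ becomes

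$$\sum_B\mathbb E_\lambda\Big[1_{\mathcal G'}\,\Delta_B\prod_{j\in B}X_j(x_j)\prod_{j\notin B}\big(X_j(x_j)-1\big)\Big].$$

Given the unordered configuration, $x_1,\dots,x_m$ are a sample without replacement. By Eq. (B3), the population mean of $X_j-1$ is $O(N^{-1/2})$. Condition also on the $x_j$ with $j\in B$, and use inclusion–exclusion over coinciding draws. A single draw gives $O(N^{-1/2})$, and a group of $k\ge2$ coinciding draws gives $O(N^{1-k+k/8})$. So the last product has conditional mean $O(N^{-3(m-|B|)/8})$. Since $\prod_{j\in B}X_j(x_j)$ has bounded mean, the lemma follows. ∎

### 3. Screening

Let $\Gamma(y,z)$ be the reproducing kernel of the inner product $\mathcal E(v,h)+N\int vh\rho$. This is the Debye–Hückel screened interaction. Define

$$Kv(y)=N\int\Gamma(y,z)v(z)\rho(z)\,dz,\qquad S=1-K.$$

Testing $\Gamma(\cdot,z)$ against its negative part gives $\Gamma\ge0$. Testing against constants gives $K1=1$. So $K$ and $S$ have norm at most 2 on bounded functions on $\Omega$. For neutral $\sigma$, Eq. (B1) gives

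$$S(\beta g*\sigma)=\Gamma\sigma.\tag{B6}$$

Average the Hölder bound after Eq. (B1) against $\rho$, over radius $r_*$, and use Eq. (B4). The result is

$$\sup_{\Omega\times\Omega}\Gamma\lesssim\sup_\Omega r_*^\alpha\le N^{-\alpha/3}.\tag{B7}$$

**Lemma B3.** *On $\Omega$ we have $|Sh_0|\lesssim N^{-\delta_0}$, and $|\partial_\lambda^jSh_\lambda|\lesssim N^\varepsilon$ for each $j\ge1$.*

*Proof.* The inner product of $Sv$ with any $h$ equals $\mathcal E(v,h)$. Hence $|Sv|\lesssim N^{-\alpha/6}\mathcal E(v,v)^{1/2}$ on $\Omega$. Let $v$ interpolate $h_0$ linearly on a mesh of size $\asymp r_0$, and be constant on each side of $\Omega$. By Eq. (B5), $|h_0-v|\lesssim N^{-\delta_0}$ and $\mathcal E(v,v)\lesssim r_0^{-2}$. This proves the first claim.

Let $\tilde\mu_\lambda$ and $\tilde\zeta_\lambda$ be the pullbacks of $\mu$ and $\zeta$ for $V+\lambda f$. By Eq. (B6),

$$Sh_\lambda=S\ln\rho+\tau S\bar\phi+\tau N\Gamma(\mu-\tilde\mu_\lambda)+\beta NS\tilde\zeta_\lambda.$$

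Because $T_\lambda$ matches the end points, Proposition 1 gives $|\partial_\lambda^j\tilde\mu_\lambda|\lesssim\mu$. Since $\Gamma\ge0$, the derivatives of the third term are bounded by a multiple of $N\Gamma\mu=1-S\bar\phi=O(N^\varepsilon)$.

Outside $[a,b]$, Eq. (2.3) gives $|\partial_\lambda^j\tilde\zeta_\lambda''|\lesssim\zeta''$. Integrating twice from the end points, we get $N|\partial_\lambda^j\tilde\zeta_\lambda|\lesssim N\zeta\lesssim\ln^2N$ on $\Omega$. ∎

### 4. Loop equations

First take $P=\prod_{j=1}^mW(y_j)$, and define

$$\Psi=h_\lambda+\beta\tau\,g*\Big[N\rho w+\sum_j(\delta_{y_j}-\rho W)\Big].$$

Differentiate the marginal with $k$ particles at the same point $y$. This is allowed because $g'$ is locally integrable. We obtain the equilibrium BBGKY equation

$$\partial_y\langle W(y)^kP\rangle_\lambda=-k\langle W(y)^k\,\Psi'(y)P\rangle_\lambda+\beta\tau k^2\langle W(y)^k\,[g'*(\rho W)](y)\,P\rangle_\lambda.$$

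The case $k=1$, $m=0$, $\lambda=0$ and Lemma B2 give $\int_\Omega|(\ln\rho)'|\lesssim N$.

Combine these equations so that $W^k$ is replaced by the truncated logarithm $\ell_M=\sum_{k=1}^M(-1)^{k-1}w^k/k$. It satisfies

$$W\partial_W\ell_M=1-(-w)^M,\qquad(W\partial_W)^2\ell_M=MW(-w)^{M-1}.$$

Every term of $\partial_y\langle(\ell_M+\Psi)(y)P\rangle_\lambda$ therefore contains $w(y)^{M-1}$. By Lemma B2, its $L^1(\Omega)$ norm is $O(N\eta^{M-1})$. So $\langle(\ell_M+\Psi)(y)P\rangle_\lambda$ is constant in $y$, up to that error.

Apply $S$, which annihilates constants. The measures $\rho w$ and $\delta_{y_j}-\rho W$ are neutral inside the brackets, by consistency of the marginals, so Eq. (B6) applies. Now pass by linearity to $P=\prod_jw(y_j)$, and write $P_j=\prod_{l\ne j}w(y_l)$. Using $w=Sw+Kw$, we find

$$\begin{aligned}\langle w(y)P\rangle_\lambda={}&\big\langle\big[S(w-\ell_M)-Sh_\lambda+(1-\tau)Kw\big](y)\,P\big\rangle_\lambda\\&-\tau\sum_j\big\langle\big[\Gamma(y,y_j)-N^{-1}KW(y)\big]W(y_j)P_j\big\rangle_\lambda+O(N\eta^{M-1}).\end{aligned}$$

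Take $M$ large, and expand $\tau$ and $Sh_\lambda$ in $\lambda$ to high order. By Eq. (B7) and Lemma B3, the weights relative to the left-hand side are as follows.

| Term | Relative weight |
|---|---|
| $S(w-\ell_M)$ | $O(\eta)$ |
| $Sh_0$ | $O(N^{-\delta_0}\eta^{-1})$ |
| $S(h_\lambda-h_0)$ | $O(N^\varepsilon\eta)$ |
| $(1-\tau)Kw$ | $O(\eta^2)$ |
| sum over $j$ | $O(N^{-\alpha/3}\eta^{-2})$ |

All are $O(\eta^{1/2})$ for $\delta\le\delta_0/2$ and $\varepsilon\le\delta/2$. Integration against the coefficient measure gives property 2. ∎

## References

[1] C. W. J. Beenakker, Phys. Rev. Research **5**, 013152 (2023).

[2] P. J. Forrester, arXiv:2604.25078.

[3] P. Le Doussal and G. Schehr, arXiv:2408.04437; see the discussion after Eq. (27).

[4] B. De Bruyne, P. Le Doussal, S. N. Majumdar, and G. Schehr, J. Phys. A **57**, 155002 (2024).

[5] J. Ambjørn, J. Jurkiewicz, and Yu. M. Makeenko, Phys. Lett. B **251**, 517 (1990).

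[6] G. Borot and A. Guionnet, Commun. Math. Phys. **317**, 447 (2013).

[7] P. Bourgade, P. Le Doussal, and G. Schehr, arXiv:2610.33659.

[8] J. Boursier, arXiv:2112.05881.

[9] L. Peilen and S. Serfaty, arXiv:2511.18623.

[10] M. Rosenzweig, arXiv:2603.02169.

[11] H. N. Mhaskar and E. B. Saff, Constr. Approx. **1**, 71 (1985).

[12] G. Acosta, J. P. Borthagaray, O. Bruno, and M. Maas, Math. Comp. **87**, 1821 (2018).

[13] M. G. Krein, Dokl. Akad. Nauk SSSR **100**, 413 (1955).

[14] J. Moser, Commun. Pure Appl. Math. **14**, 577 (1961).

[15] H. Ishii and P.-L. Lions, J. Differential Equations **83**, 26 (1990). For a nonlocal version see A. Kiselev, F. Nazarov, and A. Volberg, Invent. Math. **167**, 445 (2007).

[16] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[17] E. Thoma, *Overcrowding and separation estimates for the Coulomb gas*, Commun. Pure Appl. Math. **77** (2024).
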